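# Learning the Optimal Keyword Spotter in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discriminative keyword spotter gives a linear score to each of the exponentially many alignments of a keyword with an utterance, and is trained for a large area under the ROC curve (AUC). Known guarantees for efficient training bound the error by a surrogate loss and do not show that the best AUC is reached. This paper shows that it can be reached in polynomial time. We assume only that the likelihood ratio of an alignment is an unknown nondecreasing function, the link, of an unknown linear score. There is no margin, smoothness or norm condition, and no model of background speech. From one aligned positive utterance and one negative utterance per training keyword, we learn a spotter whose ROC curve on new keywords approaches the best curve attainable by any spotter. When each keyword has its own link, a second algorithm approximates the optimal error within a factor that grows linearly with the logarithm of the number of alignments. Under the Learning with Errors assumption, this growth is essentially necessary and the training alignments are indispensable. Under the same assumption, learning *where* the keyword starts is intractable in the very model in which learning *whether* it occurs is tractable.

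*Key words:* keyword spotting, ROC curve, Neyman–Pearson detection, structured prediction, approximate counting, computational learning theory

## 1 Introduction

A keyword spotter receives a word and a speech utterance, and returns its confidence that the word was spoken. Keshet, Grangier and Bengio (2009) proposed to train such a system directly for its AUC, without building a recognizer or a background model. Their spotter gives a linear score to every alignment and reports the largest one. They bound its AUC error by the hinge loss of the best weight vector, a bound that can be vacuous when the classes overlap. The question behind their proposal therefore remains. Can an efficient learner reach the best possible AUC, and is this easier than modeling how the word was spoken?

We answer both parts positively, assuming that some linear score orders the alignments by their likelihood ratios. The function that converts scores into likelihood ratios is unknown and may be discontinuous. The assumption covers separable data, log-linear models and noisy variants of both. We prove three results.

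1. If this function is shared by all keywords, a polynomial-time algorithm learns a spotter whose AUC is within $\epsilon$ of the optimum over all spotters. The same spotter is nearly optimal at every fixed false positive rate (Theorem 1).
2. If the function depends on the keyword, a polynomial-time algorithm attains AUC error $\mathrm{poly}(n,B)\,H\,\alpha\ln(1/\alpha)+\epsilon$, given background audio at test time. Here $\alpha$ is the optimal error, there are $n$ features of $B$ bits, and there are at most $2^H$ alignments (Theorem 2).
3. Under a standard cryptographic assumption, the factor $H$ cannot be replaced by a smaller power of $H$, and nothing can be guaranteed without aligned training data. Moreover, even under the conditions of the first result, no efficient learner can locate the keyword better than chance (Theorem 3).

The first and third results together show that spotting a keyword can be strictly easier than aligning it.

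Section 2 defines the problem and Section 3 introduces the model. Sections 4 and 5 present the two algorithms. Section 6 discusses their implementation and the limits of efficient learning, and Section 7 concludes. Formal statements and proofs are in Appendix A.

**Related Work.** Efficient training over exponentially many alignments usually minimizes a convex loss. The hinge loss suits separable data. The logarithmic loss of conditional random fields (Lafferty et al., 2001) suits a known exponential link. The probit and ramp losses are consistent within the linear class (McAllester and Keshet, 2011), but they are not convex, and their analysis does not give a polynomial-time learner.

With one alignment per utterance, our model is the monotone single-index model. Efficient algorithms are known for Lipschitz links (Kalai, 2004; Kalai and Sastry, 2009; Kakade et al., 2011) and for general monotone links under Gaussian inputs (Wang et al., 2025). This unstructured case is only a subroutine here. We derive the form we need from outlier removal (Blum et al., 1998; Dunagan and Vempala, 2004) and multicalibration (Hébert-Johnson et al., 2018; Globus-Harris et al., 2023). It does not by itself solve the spotting problem. Regression has inverse-polynomial error, whereas the decision may depend on an exponentially small fraction of the alignments.

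The closest work is that of De, Diakonikolas and Servedio (2012), who learn the uniform distribution on the Boolean solutions of an unknown linear inequality. We borrow their idea of driving an online halfspace learner by approximate counting and sampling. In our terms, they treat one fixed instance and a two-valued link. Our setting has arbitrary links and an unknown distribution of instances, whose likelihood ratios may be unbounded. As Theorem 3 shows, the distribution of the alignment can then no longer be learned, and the algorithm must isolate the part of it that matters for detection.

## 2 Problem Setting

A keyword together with an utterance is an *instance*, denoted $x$. A *time span* $s$ lists the boundaries of the keyword's phonemes in the utterance. We write $S(x)$ for the set of admissible spans and $\boldsymbol\phi(x,s)$ for the feature vector of a span. The spotter of Keshet et al. (2009) is

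$$x\mapsto\max_{s\in S(x)}\mathbf w\cdot\boldsymbol\phi(x,s).\tag{1}$$

Their features are sums of terms that involve three consecutive boundaries, so the spans are the paths of a trellis. We take the trellis as the input. It is a directed acyclic graph with one source, one sink and at most $T$ edges, where parallel edges are allowed. Each edge $e$ carries a vector $\boldsymbol\phi_e$, the spans are the paths from source to sink, and $\boldsymbol\phi(x,s)=\sum_{e\in s}\boldsymbol\phi_e$.

Instances have finite precision. After scaling, all edge and span vectors lie in $Z=\{-2^B,\dots,2^B\}^n$. We fix an integer $1\le H\le T$ with $|S(x)|\le2^H$. Algorithms may toss coins with rational biases.

A training example is generated by drawing a keyword $k$ from an arbitrary distribution, and then independently drawing an aligned positive instance $(x^+,s^+)\sim P_k^+$ and a negative instance $x^-\sim P_k^-$. Examples are independent, and no keyword need occur twice. We put $P_k^+(x)=\sum_sP_k^+(x,s)$, and write $P^+$ and $P^-$ for the mixtures over $k$.

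A spotter is a real function $f$ of the instance. Its AUC on keyword $k$ and its averaged AUC are

$$A_k(f)=\Pr[f(x^+)>f(x^-)\mid k]+\tfrac12\Pr[f(x^+)=f(x^-)\mid k],\qquad A(f)=\mathbb E_kA_k(f).$$

We denote by $\mathrm{ROC}_k(f,a)$ the true positive rate of the threshold test on $f$ whose false positive rate is $a$, with randomization at the threshold. By the Neyman–Pearson lemma, all these quantities are maximized by

$$\eta(x)=\frac{P_k^+(x)}{P_k^+(x)+P_k^-(x)}=\frac{P^+(x)}{P^+(x)+P^-(x)},$$

where $k$ is the keyword of $x$. The optimal error is $\alpha=1-A(\eta)$.

## 3 A Monotone Model for Keyword Spotting

We assume that there are a vector $\mathbf w^\star\in\mathbb R^n$ and nondecreasing *links* $u_k:\mathbb R\to[0,\infty]$ such that

$$P_k^+(x,s)=u_k\big(\mathbf w^\star\cdot\boldsymbol\phi(x,s)\big)\,P_k^-(x)\tag{2}$$

for every instance $x$ of keyword $k$ and every $s\in S(x)$. Where the link is infinite, Eq. (2) means only that $P_k^-(x)=0$. The link is *shared* if $u_k=u$ for all $k$. The learner knows neither $\mathbf w^\star$, nor the links, nor the distributions.

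Three examples show the range of the model.

- Suppose that the annotated spans score above a threshold and all spans of negative instances score below it. Then the link jumps from $0$ to $\infty$. The annotation may come from any aligner.
- Suppose that background frames are independent and identically distributed, that each phoneme tilts their law by an exponential factor in the frame features, and that the start time and durations are independent. With indicator features for start times and for phoneme durations, the shared link is $u=\exp$.
- Suppose that all instances have $N$ spans, and that a fraction $\nu$ of the positive examples is replaced by background speech with a uniformly random span. Then a link $u$ becomes $(1-\nu)u+\nu/N$.

Under Eq. (2), the likelihood ratio of an instance is

$$\Lambda(x)=\sum_{s\in S(x)}u_k\big(\mathbf w^\star\cdot\boldsymbol\phi(x,s)\big).\tag{3}$$

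The maximum in Eq. (1) cannot replace this sum. Take two instances, one with a single span and one with $N$ spans, all with the same feature vector. Give them negative probabilities in the ratio $\sqrt N:1$, and let $u\equiv N^{-1/2}$. The optimal AUC tends to $1$ as $N$ grows, while every spotter of the form (1) has AUC $1/2$.

For a shared link we therefore learn a sum of the form (3). In time polynomial in $n$, $B$, $T$ and $1/\epsilon$, we obtain with high probability a spotter $f$ such that

$$A(\eta)-A(f)\le16\epsilon,\qquad \mathbb E_k\big[\mathrm{ROC}_k(\eta,a)-\mathrm{ROC}_k(f,a)\big]\le\frac{24\epsilon}{a}\quad\text{for all }a\in(0,1].\tag{4}$$

## 4 An Iterative Algorithm

Both algorithms use the following result of Maass and Turán (1994).

> **Halfspace learner.** There is a deterministic algorithm that maintains a halfspace with rational coefficients over $\{-2^{B+1},\dots,2^{B+1}\}^d$, and updates it when shown a point that it misclassifies. If these counterexamples are consistent with some halfspace, there are at most $K(d)=O(d^2(B+\log d))$ of them, and the total running time is polynomial in $d$ and $B$.

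Assume that the link is shared, and write $u^\star(\mathbf z)=u(\mathbf w^\star\cdot\mathbf z)$. Fix a polynomially large integer $R$. Define

$$\lambda_j=\epsilon\,2^{-H}(1+\epsilon)^j,\qquad j=0,\dots,J,$$

where $J$ is the first index with $\lambda_J>R$. Since $u$ is monotone and $Z$ is finite, there are thresholds $b_j^\star$ such that $u^\star(\mathbf z)\ge\lambda_j$ exactly when $\mathbf w^\star\cdot\mathbf z\ge b_j^\star$. Hence all the questions "is $u^\star(\mathbf z)\ge\lambda_j$?", for $1\le j\le J$, are answered by one halfspace on the points $(\mathbf z,-\mathbf e_j)\in\mathbb Z^{n+J}$.

A hypothesis of the halfspace learner answers these questions by tests $\mathbf w\cdot\mathbf z\ge b_j$. The *level* of $\mathbf z$ is the largest $j$ whose test is passed, or $0$ if there is none. We set $\hat u(\mathbf z)=\lambda_j$ at level $j$. This is a nondecreasing step function of $\mathbf w\cdot\mathbf z$. A vector $\mathbf z$ at level $j$ is

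- *too high* if $j\ge1$ and $u^\star(\mathbf z)<\hat u(\mathbf z)$, in which case $(\mathbf z,-\mathbf e_j)$ is a counterexample;
- *too low* if $j<J$ and $u^\star(\mathbf z)\ge(1+\epsilon)\hat u(\mathbf z)$, in which case $(\mathbf z,-\mathbf e_{j+1})$ is a counterexample.

Section 6 shows how to compute a number $G(x)$ with

$$\sum_s\hat u(\boldsymbol\phi(x,s))\le G(x)\le(1+\epsilon)\sum_s\hat u(\boldsymbol\phi(x,s)).\tag{5}$$

It also gives a sampler that returns each span $s$ with probability exactly $\hat u(\boldsymbol\phi(x,s))/G(x)$, and otherwise fails. We call $x$ *loud* if $G(x)>R$ and *quiet* otherwise.

The two kinds of instances are treated differently. The mean of $\Lambda$ over negative instances is at most $1$. A span sampled from a loud negative instance can therefore be reported as too high with little risk. Loud positive instances are ignored, since they are already detected.

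On quiet instances we contrast the data with the current hypothesis, in the spirit of noise-contrastive estimation (Gutmann and Hyvärinen, 2010). A *trial* performs one of the following two actions, each with probability $1/2$.

- Draw $(x,s)\sim P^+$. If $x$ is quiet, then with probability $1/R$ emit $\boldsymbol\phi(x,s)$ with label $1$.
- Draw $x\sim P^-$. If $x$ is quiet, then with probability $G(x)/R$ call the sampler. If it returns $s$, emit $\boldsymbol\phi(x,s)$ with label $0$.

A trial that emits nothing is *blank*. Let $x$ be quiet and $\mathbf z=\boldsymbol\phi(x,s)$. The pair $(x,s)$ is emitted with label $1$ with probability $P^+(x,s)/(2R)$, and with label $0$ with probability $\hat u(\mathbf z)P^-(x)/(2R)$. The unknown background distribution cancels, and the mean label given $\mathbf z$ is

$$q(\mathbf z)=\frac{u^\star(\mathbf z)}{u^\star(\mathbf z)+\hat u(\mathbf z)},\tag{6}$$

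with $q=1$ where $u^\star=\infty$. Within each level, $q$ is a nondecreasing function of $\mathbf w^\star\cdot\mathbf z$, so the regression procedure of Lemma 2 can estimate it. An additive estimate of $q$ compares $u^\star$ with $\hat u$ multiplicatively, however small both are. Figure 1 gives the algorithm.

> **Input:** $\epsilon$, $\delta$, and the integers $R,m_1,m_2,m_3$ specified in Appendix A.
>
> **Initialize:** the halfspace learner in dimension $n+J$.
>
> **Repeat** the following round. The first report ends the round and is passed to the halfspace learner.
>
> 1. Form $\hat u$ and $G$ from the current hypothesis.
> 2. Draw $m_1$ negative instances and call the sampler on each loud one. If it returns a span of level at least $1$, report its vector as too high.
> 3. Run $m_3$ trials. Compute estimates $p_i$ of their mean labels by Lemma 2, with one cell for each level. Blank trials form a further cell, with vector $\mathbf 0$ and label $0$.
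> 4. Choose $m_2$ of the trials uniformly without replacement, and inspect those that are not blank. Report a vector as too high if its level is at least $1$ and $p_i<\frac12-\frac\epsilon4$. Report it as too low if $p_i>\frac12+\frac\epsilon2$.
>
> **Output:** $f=G/(1+G)$, after the first round with no report.

*Fig. 1. Learning a spotter with a shared link.*

## 5 Keyword-Dependent Links

If the link depends on the keyword, a training example carries almost no information about it. We can still compare spans within an example. The update of Keshet et al. (2009) compares the annotated span with the best span of the negative instance. Under Eq. (2) this comparison can be wrong even when $\alpha$ is tiny, because the evidence for the keyword may be spread over many weak spans. We compare spans of similar *rank* instead.

For a weight vector $\mathbf w$, let $N(x,t)$ be the number of spans of $x$ with score at least $t$. Section 6 provides a nonincreasing, left-continuous step function $\tilde N(x,\cdot)$ with $N\le\tilde N\le2N$. It also provides a sampler that returns each such span with probability $1/\tilde N(x,t)$. Define

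$$g_i(x)=\max\{t:\tilde N(x,t)\ge2^i\},\qquad i=0,\dots,H+1,$$

with $\max\emptyset=-\infty$. Thus $g_0$ is the spotter (1), and $g_i$ is the score of a span whose rank is about $2^i$. For a training example put

$$t^+=\mathbf w\cdot\boldsymbol\phi(x^+,s^+),\qquad i^+=\lfloor\log_2\tilde N(x^+,t^+)\rfloor .$$

Then $g_{i^+}(x^+)\ge t^+$. We say that $\mathbf w$ makes a *mistake* if also $g_{i^+}(x^-)\ge t^+$. Figure 2 gives the algorithm.

> **Input:** $\epsilon$, $\delta$, and the sample sizes specified in Appendix A.
>
> **Repeat** $\lceil\log_2(2/\delta)\rceil$ times, each time with a new halfspace learner in dimension $n$ and $m$ new examples. For each example:
>
> 1. Record the normal vector $\mathbf w$ of the current hypothesis $\{\mathbf z:\mathbf w\cdot\mathbf z\ge b\}$.
> 2. If $\mathbf w$ makes a mistake, call the sampler on $x^-$ at threshold $t^+$.
> 3. If it returns $s^-$, set $\Delta\boldsymbol\phi=\boldsymbol\phi(x^+,s^+)-\boldsymbol\phi(x^-,s^-)$ and report that $\mathbf w^\star\cdot\Delta\boldsymbol\phi>0$.
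>
> **Output:** the recorded vector with the fewest mistakes on a validation set.

*Fig. 2. Learning with keyword-dependent links.*

A reported vector satisfies $\mathbf w\cdot\Delta\boldsymbol\phi\le0$. So the hypothesis cannot both accept $\Delta\boldsymbol\phi$ and reject $-\Delta\boldsymbol\phi$, and we pass the offending point to the halfspace learner. If the report is true, that point is a counterexample for the halfspace $\{\mathbf z:\mathbf w^\star\cdot\mathbf z>0\}$.

To spot a new keyword $k$, we draw background instances $x_1,\dots,x_{m_0}\sim P_k^-$. No recording of the keyword is needed. The spotter uses the smallest empirical $p$-value among the scores $g_i$, a rule that goes back to Tippett (1931):

$$f(x)=-\min_i\ \#\{1\le l\le m_0:g_i(x_l)\ge g_i(x)\}.\tag{7}$$

## 6 Efficiency and Complexity

Computing sums such as Eq. (3) exactly includes counting the solutions of a knapsack problem. We approximate them by the rounding technique of Gopalan et al. (2011), which Mihalák et al. (2016) applied to paths in acyclic graphs.

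Let $v$ be a nonnegative, nondecreasing step function with least positive value $v_{\min}$, and let $\kappa=1/\lceil2T/\epsilon\rceil$. Let $\mathrm{up}(y)$ be the least element of $\{0\}\cup\{v_{\min}(1+\kappa)^i:i\ge0\}$ that is at least $y$. Going backward through the nodes, define

$$G_{\rm sink}(t)=v(t),\qquad G_a(t)=\mathrm{up}\Big(\sum_{e:a\to a'}G_{a'}(t+\mathbf w\cdot\boldsymbol\phi_e)\Big),\tag{8}$$

and put $G(x,t)=G_{\rm source}(t)$.

The sampler starts at the source with offset $t$. At node $a$ it takes the edge $e:a\to a'$ with probability $G_{a'}(t+\mathbf w\cdot\boldsymbol\phi_e)/G_a(t)$ and adds $\mathbf w\cdot\boldsymbol\phi_e$ to the offset. With the remaining probability it fails.

Section 4 uses $G(x)=G(x,0)$, where $v(\mathbf w\cdot\mathbf z)=\hat u(\mathbf z)$. Section 5 uses $\tilde N(x,t)=G(x,-t)$, where $v$ is the indicator of $[0,\infty)$ and the accuracy parameter is $1$. In both algorithms we abandon a run if the halfspace learner exceeds its bound on time or on counterexamples. This can happen only after a false report, and it ensures that the running time is always polynomial.

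The algorithm in Figure 1 never learns how the spans of loud positive instances are distributed. This omission is unavoidable. Theorem 3 shows that a monotone link, summed over a trellis, can carry out the decryption step of a lattice cryptosystem, with the start position of the keyword as the message. A method that first learns the posterior distribution of the span therefore cannot be efficient throughout our model.

## 7 Summary

When one linear score orders all alignments by likelihood ratio, the optimal ROC curve can be learned in polynomial time. The training data are those used by Keshet et al. (2009), but the maximum over alignments is replaced by a sum with a learned link. With keyword-dependent links, comparing spans of similar rank gives an approximation whose dependence on the number of alignments is essentially the best possible.

The positive results rely on Eq. (2), and the hardness results are conditional. The polynomial in Theorem 1 has high degree, and we report no experiments. Finding a practical version of the first algorithm remains open.

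## A Theoretical Analysis

We begin with the two subroutines. The first lemma justifies the recursion of Section 6.

**Lemma 1** *Let $\mathbf w$ be rational and $0<\epsilon\le1$. Let $v$ be a nonzero, nonnegative, nondecreasing, right-continuous step function with finitely many rational breakpoints and values. Put $F(t)=\sum_sv(t+\mathbf w\cdot\boldsymbol\phi(x,s))$. Then $G(x,\cdot)$ is a nondecreasing, right-continuous step function with $F\le G(x,\cdot)\le(1+\epsilon)F$. Its pieces can be listed in time polynomial in $1/\epsilon$ and the input length. If $G(x,t)>0$, the sampler returns each $s$ with probability $v(t+\mathbf w\cdot\boldsymbol\phi(x,s))/G(x,t)$.*

**Proof** Shifts, sums and rounding preserve the class of nondecreasing, right-continuous step functions. Every nonzero sum in Eq. (8) is at least $v_{\min}$, so rounding multiplies it by at most $1+\kappa$. By induction, the total factor is at most $(1+\kappa)^T\le e^{\epsilon/2}\le1+\epsilon$.

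Each rounded function is bounded by $2^{T+1}\max v$. It therefore has $O(\kappa^{-1}(T+\log(\max v/v_{\min})))$ values and, being monotone, as many pieces. Each breakpoint is a breakpoint of $v$ minus the score of a path. Hence all numbers have polynomial length. Finally, the transition probabilities along a path telescope to the stated value. $\square$

The second lemma estimates mean labels on a given sample.

**Lemma 2** *Let $\mathbf z_1,\dots,\mathbf z_m\in Z$ be divided into at most $C$ known cells. Let $y_i\in\{0,1\}$ be independent with means $q_i$, where on each cell $q_i$ is a nondecreasing function of $t_i=\mathbf w^\star\cdot\mathbf z_i$. Let $0<\zeta<1$. If $m$ exceeds a fixed polynomial in $n,B,C,1/\zeta$, then one can compute in polynomial time numbers $p_i$ with $\mathbb E\,\frac1m\sum_i|p_i-q_i|\le4\zeta$.*

**Proof** Set $d=n+1$ and

$$\beta=\big\lceil2d^2\ln(md4^B)/\zeta\big\rceil,\qquad\omega=1/\lceil6\beta/\zeta\rceil,\qquad\gamma=1/\lceil54\beta C/(\omega\zeta)\rceil .$$

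*Cores.* For a set of indices, let $\Pi$ be the matrix of the orthogonal projection onto the affine functions of $\mathbf z$, restricted to those indices. Given a set $I$, fix $\theta=\beta/|I|$. Repeatedly delete the first index with $\Pi_{ii}>\theta$ and recompute $\Pi$. The indices that remain form the *core* of $I$. On the core, $|\Pi_{il}|\le\sqrt{\Pi_{ii}\Pi_{ll}}\le\theta$.

We claim that at most $\zeta|I|$ indices are deleted. If $\theta\ge1$, none is. Otherwise consider the integer matrix $\sum_i(\mathbf z_i,1)(\mathbf z_i,1)^\top$, summed over the remaining indices. The product of its nonzero eigenvalues is a positive integer, and is at most $(md4^B)^d$. Deleting $i$ lowers the rank if $\Pi_{ii}=1$. Otherwise it keeps the rank and multiplies this product by $1-\Pi_{ii}<e^{-\theta}$. The number of deletions is thus at most $d\,(1+d\ln(md4^B)/\theta)\le\zeta|I|$.

*The procedure.* Divide $[0,1]$ into $1/\omega$ intervals of length $\omega$. Given $p\in[0,1]^m$, a *bucket* consists of the indices of one cell whose values $p_i$ lie in one interval. The *test sets* are the sets $\{l\in I':\Pi_{il}\ge\Pi_{ii'}\}$, where $I'$ is the core of a bucket, $\Pi$ is its projection, and $i,i'\in I'$. There are at most $m^2$ test sets, and they depend on the labels only through $p$.

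Start from $p=0$. While some test set $U$ has $|\sum_{l\in U}(y_l-p_l)|\ge2\gamma m$, move $p$ on $U$ by $\gamma$ in the direction of this sum, and clip to $[0,1]$. Stop after $\gamma^{-2}$ moves in any case.

Each move is one of at most $2m^2$ possibilities. So all test sets that can arise belong to a fixed family of at most $(2m^2)^{\gamma^{-2}+2}$ sets. By Hoeffding's inequality, they all satisfy $|\sum_U(y_l-q_l)|\le\gamma m$, except with probability $2(2m^2)^{\gamma^{-2}+2}e^{-2\gamma^2m}$. This is at most $\zeta$ for polynomially large $m$, because $1/\gamma$ depends on $m$ only polylogarithmically.

On this event, each move decreases $\sum_i(p_i-q_i)^2\le m$ by at least $2\gamma\cdot\gamma m-\gamma^2m=\gamma^2m$. Hence no further move is available when the procedure stops, and

$$\Big|\sum_{l\in U}(q_l-p_l)\Big|\le3\gamma m\quad\text{for every test set }U.\tag{A.1}$$

*Accuracy.* Fix a final bucket $I$, let $c$ be the left endpoint of its interval, and work under the uniform distribution on its core. Each row of $\Pi$ is a linear combination of indicators of test sets, with coefficients of total absolute value at most $3\theta$. By Eq. (A.1), $\|\Pi(q-p)\|_\infty\le9\theta\gamma m$. Since $\Pi$ preserves constants, also $\|\Pi p-c\|_\infty\le\beta\omega$. Therefore

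$$\|\Pi q-c\|_\infty\le\tau:=\beta\omega+9\beta\gamma m/|I|.$$

Write $D(g)=\mathbb E|g_i-g_{i'}|$ for independent indices $i,i'$. We have

$$\operatorname{Cov}(q,t)\ge\tfrac14D(q)D(t).\tag{A.2}$$

Indeed, up to additive constants, $q$ and $t$ are nonnegative combinations of indicators of upper level sets of $t$, and $D$ is additive on such combinations. For two such indicators with means $a\le b$, Eq. (A.2) reads $a(1-b)\ge a(1-a)b(1-b)$, which holds.

Since $t$ is affine, $\operatorname{Cov}(q,t)=\operatorname{Cov}(\Pi q,t)\le\tau\,\mathbb E|t-\mathbb Et|\le\tau D(t)$. If $D(t)>0$, Eq. (A.2) gives $D(q)\le4\tau$. If $D(t)=0$, then $q$ is constant and the same bound holds. Also $\mathbb Eq=\mathbb E\,\Pi q$ is within $\tau$ of $c$, and $|p_i-c|\le\omega\le\tau$. So $\mathbb E|p-q|\le6\tau$ on the core.

Summing over the at most $C/\omega$ buckets and adding the deleted indices, we obtain

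$$\frac1m\sum_i|p_i-q_i|\le\zeta+6\beta\omega+54\beta\gamma C/\omega\le3\zeta .$$

The exceptional event adds at most $\zeta$ to the expectation. $\square$

We now specify the constants of Figure 1. Put

$$K=K(n+J),\qquad\delta'=\frac{\delta}{4(K+1)},\qquad m_1=\Big\lceil\frac2\epsilon\ln\frac1{\delta'}\Big\rceil,\qquad m_2=\Big\lceil\frac{2R}\epsilon\ln\frac1{\delta'}\Big\rceil .$$

Let $R$ be the least power of two with $R\ge m_1/\delta'$. The right side depends on $R$ only through $J=O(\epsilon^{-1}(H+\log(R/\epsilon)))$, so $R$ exists and is polynomially bounded. Note that $R\ge1/\epsilon$. Finally, take $m_3\ge m_2$ large enough for Lemma 2 with $C=J+2$ and $\zeta=\epsilon\delta'/(16m_2)$.

The first theorem says that the resulting spotter is nearly optimal among all spotters.

**Theorem 1** *Assume Eq. (2) with a shared link. Let $\epsilon\le1/4$ and $\delta<1$ be reciprocals of positive integers. The algorithm in Figure 1 runs in time polynomial in $n,B,T,1/\epsilon,1/\delta$. With probability at least $1-\delta$ it outputs a spotter $f$ that satisfies Eq. (4) and can be evaluated within the same time bound.*

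**Proof** The time bounds follow from the two lemmas and the bound for the halfspace learner. Call $\mathbf z$ *bad* if $q(\mathbf z)>\frac12+\epsilon$, or if its level is at least $1$ and $q(\mathbf z)<\frac12-\epsilon$. We omit the argument $\boldsymbol\phi(x,s)$ of $u^\star$, $\hat u$ and $q$.

*One round.* Fix the hypothesis at the start of a round. Each of the following four events has probability at most $\delta'$.

(a) *Step 2 makes a false report.* For one negative draw, the probability is at most

$$\sum_{x\text{ loud}}P^-(x)\sum_{s:\,u^\star\ge\hat u}\frac{\hat u}{G(x)}\le\frac1R\sum_{x,s}P^+(x,s)=\frac1R,$$

by Eq. (2). The choice of $R$ gives $m_1/R\le\delta'$.

(b) *Step 2 makes no report although $P^-(\text{loud})>\epsilon$.* The spans of level $0$ have total weight at most $2^H\lambda_0=\epsilon$. On a loud instance, the sampler therefore returns a span of positive level with probability at least $1/(1+\epsilon)-\epsilon/R\ge1/2$. So the event has probability at most $(1-\epsilon/2)^{m_1}\le\delta'$.

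(c) *Some chosen trial has $|p_i-q_i|>\epsilon/4$.* By Eq. (6), Lemma 2 applies conditionally on the vectors and cells of the trials. Each chosen trial has expected error at most $4\zeta$. Markov's inequality and a union bound give probability at most $16m_2\zeta/\epsilon=\delta'$.

(d) *A trial emits a bad vector with probability above $\epsilon/(2R)$, but no chosen trial does.* The chosen trials are independent copies of a trial. So the event has probability at most $(1-\epsilon/(2R))^{m_2}\le\delta'$.

Outside (c), the reports of Step 4 are true. If $p_i<\frac12-\frac\epsilon4$, then $q<\frac12$ and so $u^\star<\hat u$. If $p_i>\frac12+\frac\epsilon2$, then $q>\frac12+\frac\epsilon4$ and so $u^\star/\hat u>(2+\epsilon)/(2-\epsilon)\ge1+\epsilon$. In the latter case the level is below $J$, because $\hat u\le G(x)\le R<\lambda_J$. Outside (c), a chosen bad vector also forces a report.

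With probability at least $1-\delta$, none of the four events occurs in the first $K+1$ rounds. Then all reports are true, so one of these rounds has no report. Its hypothesis satisfies

$$P^-(\text{loud})\le\epsilon,\qquad\sum_{x\text{ quiet}}\xi(x)\le\epsilon,\quad\text{where }\ \xi(x)=\sum_{s\text{ bad}}\big(P^+(x,s)+\hat uP^-(x)\big).\tag{A.3}$$

*The final hypothesis.* Let $x$ be quiet and let $s$ be a span that is not bad. If $|q-\frac12|\le\epsilon$, then

$$|P^+(x,s)-\hat uP^-(x)|\le2\epsilon\big(P^+(x,s)+\hat uP^-(x)\big).$$

Otherwise the level is $0$ and $u^\star<\hat u$, so the left side is at most $\lambda_0P^-(x)$. Summing over all spans gives

$$\sum_s|P^+(x,s)-\hat uP^-(x)|\le2\epsilon\big(P^+(x)+G(x)P^-(x)\big)+\epsilon P^-(x)+\xi(x).\tag{A.4}$$

For $f=G/(1+G)$ we have the pointwise identity

$$(P^++P^-)\,|f-\eta|=\frac{|GP^--P^+|}{1+G}.$$

On a quiet instance, Eqs. (5) and (A.4) bound this by $2\epsilon P^+(x)+3\epsilon P^-(x)+\xi(x)$. On a loud instance it is at most $P^-(x)+P^+(x)/R$. Define $\mu_k=P_k^++P_k^-$ and $\Delta_k=\sum_x\mu_k(x)|f(x)-\eta(x)|$. By Eq. (A.3),

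$$\mathbb E_k\Delta_k\le6\epsilon+2\epsilon=8\epsilon.\tag{A.5}$$

*The AUC.* We use the standard plug-in argument (Clémençon et al., 2008). For independent $x,x'\sim\mu_k/2$, symmetrization gives

$$A_k(f)=\tfrac12+\mathbb E\big[(\eta(x)-\eta(x'))\operatorname{sgn}(f(x)-f(x'))\big].$$

When the two differences have different signs, $|\eta(x)-\eta(x')|\le|f(x)-\eta(x)|+|f(x')-\eta(x')|$. Hence $A_k(\eta)-A_k(f)\le4\,\mathbb E|f-\eta|=2\Delta_k$.

*The ROC curve.* Let $\psi$ and $\psi^\star$ be the threshold tests on $f$ and on $\eta$ with false positive rate $a$. Let $c\in[0,1]$ be the threshold of $\psi$, and let $\Gamma\in[0,1]$ be the difference of their true positive rates. Since $(\psi^\star-\psi)(f-c)\le0$,

$$(1-c)\Gamma=\sum_x\mu_k(\psi^\star-\psi)(\eta-c)\le\Delta_k.$$

Also $a=\sum_x\mu_k\psi(1-\eta)\le2(1-c)+\Delta_k$. Multiplying by $\Gamma$ gives $a\Gamma\le3\Delta_k$. Averaging both bounds over $k$ and using Eq. (A.5) proves Eq. (4). $\square$

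The proof has a consequence for distribution learning. Suppose there is only one instance and $\epsilon\le1/24$. The instance is then quiet, Eq. (A.5) gives $G\le2$, and Eq. (A.4) gives $\sum_s|P^+(x,s)-\hat u|\le8\epsilon$. Thus every distribution on the paths of a trellis whose probabilities are monotone in a linear score can be learned in total variation in polynomial time. A chain of double edges with a two-valued link is the halfspace case of De et al. (2012).

The next theorem concerns keyword-dependent links. Its main step shows that false reports are rare whenever the optimal error is small, whatever the current weight vector is. In Figure 2, put

$$K=K(n),\qquad m=\lceil24(K+1)(H+2)/\epsilon\rceil,\qquad m_0=\lceil3(H+2)/\epsilon\rceil .$$

Take the validation set large enough to estimate the mistake probability of every recorded vector within $\epsilon/(6(H+2))$, with probability $1-\delta/2$. By Hoeffding's inequality, polynomial size suffices.

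**Theorem 2** *Assume Eq. (2), with arbitrary nondecreasing links $u_k$. The algorithm in Figure 2 and the spotter (7) run in time polynomial in $n,B,T,1/\epsilon,1/\delta$. With probability at least $1-\delta$,*

$$1-A(f)\le512\,(K+1)(H+2)\,\alpha\ln\frac1\alpha+\epsilon,$$

*where $A(f)$ is also averaged over the background instances, and the first term is $0$ if $\alpha=0$.*

**Proof** *False reports.* Fix $\mathbf w$. For a training example, let $r=N(x^+,t^+)$. Let $L$ be the number of spans of $x^-$ whose score under $\mathbf w^\star$ is at least that of $(x^+,s^+)$. We claim that

$$\Pr[L>yr]\le4\alpha/y\qquad\text{for }0<y\le1.\tag{A.6}$$

Fix a keyword $k$ and two of its instances $x,x'$. For $s\in S(x)$ and $s'\in S(x')$, put

$$a_s=P_k^+(x,s)P_k^-(x'),\qquad a'_{s'}=P_k^-(x)P_k^+(x',s').$$

If $s'$ scores at least as high as $s$ under $\mathbf w^\star$, then $a'_{s'}\ge a_s$. This follows from Eq. (2) when the link is finite at $s'$, and otherwise $a_s=0$.

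List the spans of $x$ as $s_1,s_2,\dots$ in decreasing order of their scores under $\mathbf w$, so that $s_i$ has $r\ge i$. If $L>yr$ holds for $s_i$, then $L\ge\lceil yi\rceil$. So $a_{s_i}$ is at most the $\lceil yi\rceil$-th largest of the numbers $a'_{s'}$. Each integer equals $\lceil yi\rceil$ for at most $2/y$ values of $i$. Therefore

$$\sum_{s:\,L>yr}a_s\le\min\Big\{\sum_sa_s,\ \frac2y\sum_{s'}a'_{s'}\Big\}\le\frac2y\min\big\{P_k^+(x)P_k^-(x'),\,P_k^-(x)P_k^+(x')\big\}.$$

The spotter $\eta$ orders each pair in its more probable direction, so the last minimum sums over $x,x'$ to $2(1-A_k(\eta))$. Averaging over $k$ proves Eq. (A.6).

On a mistake, $\tilde N(x^-,t^+)\ge2^{i^+}>r/2$. The sampler then produces a false report with probability at most $\min\{1,2L/r\}$. By Eq. (A.6), an example produces a false report with probability at most

$$\int_0^1\Pr[L>yr/2]\,dy\le\int_0^1\min\{1,8\alpha/y\}\,dy\le\nu:=8\alpha\ln(1/\alpha).$$

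For $\alpha\le1/8$ the last integral equals $8\alpha\ln(e/(8\alpha))$. For $1/8<\alpha\le1/2$ we have $\nu>1$.

*A vector with few mistakes.* We may assume $\nu\le1/4$, since otherwise the theorem is trivial. Let $\rho(\mathbf w)$ be the mistake probability. Consider the first $m'=\min\{m,\lfloor1/(4\nu)\rfloor\}$ examples of a run, where $m'=m$ if $\nu=0$. With probability at least $3/4$, they produce no false report.

Stop at the first false report, or after $m'$ examples. By then at most $K+1$ reports have been made. An example processed with $\mathbf w$ produces a report with conditional probability at least $\rho(\mathbf w)/2$. So the sum of $\rho$ over the vectors used has expectation at most $2(K+1)$, and it is at most $8(K+1)$ with probability at least $3/4$.

With probability at least $1/2$, the run therefore records a vector with

$$\rho\le8(K+1)/m'\le8(K+1)(1/m+8\nu).$$

After repetition and validation, the output satisfies, with probability at least $1-\delta$,

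$$\rho\le64(K+1)\nu+\frac{2\epsilon}{3(H+2)}.\tag{A.7}$$

*The spotter.* Draw a test example and its background instances, and set $x_0=x^-$. Let $Y$ be the number of $l\in\{0,\dots,m_0\}$ with $g_{i^+}(x_l)\ge t^+$. Then $\mathbb EY=(m_0+1)\rho$. Since $g_{i^+}(x^+)\ge t^+$, we have $f(x^+)\ge-Y$.

If $f(x^-)\ge f(x^+)$, then for some $i$ at most $Y$ of the other instances $x_l$ have $g_i(x_l)\ge g_i(x_0)$. For each $i$, at most $Y+1$ of the $m_0+1$ negative instances have this property. These instances are exchangeable given $(k,x^+,s^+)$, and $Y$ is symmetric in them. Hence

$$1-A(f)\le(H+2)\,\frac{\mathbb EY+1}{m_0+1}\le(H+2)\rho+\frac\epsilon3 .$$

Substituting Eq. (A.7) completes the proof. $\square$

The last theorem gives the limits of efficient learning. It uses the decisional Learning with Errors (LWE) assumption (Regev, 2009), in the following form.

> Let $Q$ be a polynomial in $d$, and let $\boldsymbol\sigma$ be uniform in $\{0,\dots,Q-1\}^d$. Consider samples $(\mathbf a,\ \mathbf a\cdot\boldsymbol\sigma+e\bmod Q)$, where $\mathbf a$ is uniform and $e$ is a discrete Gaussian whose width is a sufficiently large constant times $\sqrt d$. No polynomial-time algorithm distinguishes such samples from uniform ones with non-negligible advantage.

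A quantity is negligible if it is eventually smaller than every inverse polynomial in $d$. The assumption is the polynomial-time weakening of the one used by Diakonikolas et al. (2022). We condition on $|e|\le d$, which changes each sample by $2^{-\Omega(d)}$ in total variation. Part (iii) below adapts the argument of Klivans and Sherstov (2009).

**Theorem 3** *Assume LWE. Fix an integer $C\ge1$ and put $M=d^C$. For large $d$ there are three problems satisfying Eq. (2), each depending on $\boldsymbol\sigma$ and with $n,B,T$ polynomial in $d$, such that the following holds. The bounds apply to every polynomial-time learner with a polynomial-time output, on average over $\boldsymbol\sigma$ and the training data, and up to a negligible term.*

*(i) In the first problem there is one keyword, the link is finite, and each span begins with one of $M$ start edges. Some function of $x^+$ gives the start edge of $s^+$ with probability at least $1-2^{-d}$. The learner predicts it with probability at most $1/M$.*

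*(ii) In the second problem the links are constant multiples of one function, and $n=d+1$, $B=O(\log d)$, $H=dM$, $\alpha\le1/M$. The learner's AUC is at most $1/2$, even with background instances of the test keyword.*

*(iii) In the third problem there is one keyword and the link takes only the values $0$ and $\infty$, so that $\alpha=0$. If the training spans are withheld, the learner's AUC is at most $1/2$.*

Taking $C$ large in (ii) rules out every bound of the form $\mathrm{poly}(n,B)\,H^{1-c}\alpha\ln(1/\alpha)+\epsilon$ with a fixed $c>0$.

**Proof** Let $Q=4dM$. Encrypt a message $j\in\{0,\dots,M-1\}$ as $(\mathbf a,b)$, where $b=\mathbf a\cdot\boldsymbol\sigma+e-4dj\bmod Q$. Since $|e|\le d$, the ciphertext and $\boldsymbol\sigma$ determine $j$.

*The gadgets.* Put $\mathbf w^\star=(-\boldsymbol\sigma,1)$ and $\mathbf z_i=(\mathbf a,b+4di)$ for $0\le i<M$. There is an integer $h$ such that

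$$\mathbf w^\star\cdot\mathbf z_i=hQ+e+4d(i-j)\quad\text{for all }i .$$

Define the nondecreasing function

$$u_0(t)=2^{\,dM\lfloor(t+d)/Q\rfloor}.$$

At $t=\mathbf w^\star\cdot\mathbf z_i$, the floor equals $h$ if $i\ge j$ and $h-1$ if $i<j$.

*Gadget $i$* is a trellis consisting of one edge that carries $\mathbf z_i$, followed by $d(M-1-i)$ pairs of parallel edges that carry $\mathbf 0$. The total weight of its paths under $u_0$ is $W_i=2^{d(M-1-i)}u_0(\mathbf w^\star\cdot\mathbf z_i)$. Hence

$$W_i/W_j=2^{-d\,((i-j)\bmod M)},$$

and gadget $j$ holds at least a $1-2^{-d}$ share of $\sum_iW_i$. Let $\pi$ be the distribution of the ciphertext of a uniform message.

*Problem (i).* An instance is a ciphertext, and its trellis joins the $M$ gadgets in parallel. All scores exceed $-dQ^2$. Set $u(t)=2^du_0(t)/u_0(-dQ^2)$ for $t\ge-dQ^2$, and $u(t)=0$ otherwise. Then $\Lambda(x)\ge2^d$ on these instances. Define

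$$P^+(x,s)=\pi(x)\,\frac{u(\mathbf w^\star\cdot\boldsymbol\phi(x,s))}{\Lambda(x)},\qquad P^-(x)=\frac{\pi(x)}{\Lambda(x)}.$$

Put the remaining negative mass, which is at least $1-2^{-d}$, on a fixed instance whose only span has vector $(\mathbf 0,-2dQ^2)$. Eq. (2) holds. Up to total variation $2^{-d}$, the annotated span is a uniform path of gadget $j$.

*Problem (ii).* The keyword is a ciphertext drawn from $\pi$, and its instances are its $M$ gadgets. Let $P_k^-$ be uniform on them, and let $u_k=Mu_0/\sum_iW_i$. Eq. (2) then defines a probability distribution $P_k^+$. Up to total variation $2^{-d}$, it selects gadget $j$ and a uniform path in it. The indicator of gadget $j$ has AUC error at most $1/(2M)+2^{-d}\le1/M$.

*Problem (iii).* Positive instances encrypt $0$ and negative instances encrypt $1$. The trellis has one edge from source to sink for each integer $h$ with $|h|\le dQ$, carrying the vector $(\mathbf a,b-hQ)^{\otimes2}$. Under the weight vector $-(-\boldsymbol\sigma,1)^{\otimes2}$, its score is $-(b-\mathbf a\cdot\boldsymbol\sigma-hQ)^2$. A positive instance has a span of score at least $-d^2$, which we annotate. All spans of a negative instance score at most $-9d^2$. So Eq. (2) holds with a link that jumps from $0$ to $\infty$ at $-d^2$.

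*The reduction.* Given a challenge sample $(\mathbf a,b')$, choose the message $j$ as the problem prescribes and set $b=b'-4dj\bmod Q$. The trellises are built without $\boldsymbol\sigma$. In (i), use a uniform path of gadget $j$ as the annotation and the fixed instance as the negative. In (ii), use gadget $j$ with a uniform path as the positive, and uniform gadgets as negative and background instances. In (iii), no annotation is needed.

Generate a training set and one test example in this way. Run the learner within its time bound, and accept if it succeeds on the test example. Success means naming the start edge in (i). In (ii) and (iii) it means ranking the pair correctly, with ties decided by a fair coin.

If the samples come from LWE, the simulated data are within negligible total variation of the true data. If they are uniform, each ciphertext is independent of its message. The acceptance probability is then at most $1/M$ in (i). In (ii) and (iii) it is exactly $1/2$, because the two test instances are exchangeable. A non-negligible excess over these values would therefore contradict LWE. $\square$
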